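# Distributed Ranking of Generative Models under Arbitrary Aggregation: A Converse for Kernel Distances and a Three-Client Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

When reference data are spread over clients, a server would like to rank generative models from the clients' scores alone. Wang et al. proved that averaging achieves this for kernel distances (KD). We determine the scores for which *any* aggregation rule achieves it. For a continuous divergence on a convex class of distributions of dimension at least three, a rule exists if and only if the divergence is an increasing function of a Bregman divergence. Among symmetric scores, this leaves exactly the increasing functions of KD. We assume no differentiability of the score and no regularity of the rule.

The result rests on a dichotomy that holds even when the server knows every client's distribution. Either three clients give identical scores to the perfect model and an imperfect one, or, within each finite mixture family, nearby models can be ranked exactly by averaging recalibrated scores, for any number of clients. Neither the number of clients nor the dimension can be lowered in this dichotomy. Wasserstein distances, total variation, all smooth $f$-divergences except KL, and all integral probability metrics except MMD fall on the negative side.

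## 1 Introduction

Generative models are usually compared by measuring how far their output lies from a reference distribution. Two standard measures are the Fréchet distance (FD) of Heusel et al. (2017) and the kernel distance (KD) of Bińkowski et al. (2018). In a federated network, the reference distribution is a mixture of client distributions that cannot be pooled. Each client can score a model against its own data, and the server must infer the centralized ranking from these scores.

Wang, Farnia, Lin, Shen and Yu (2023) studied this problem. Their main theorem says that the weighted average of the clients' KD scores exceeds the centralized KD score by an amount independent of the model. The two rankings therefore agree. They also showed that FD can assign the same client scores to models with different centralized scores.

These results treat two particular metrics. They leave open whether other metrics could be handled by a more elaborate rule, such as a nonlinear one, or one that uses information about the clients. They also leave open whether much more becomes possible if the server only needs to select an approximately best model.

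We answer these questions for general continuous divergences. Our contributions are the following.

- We turn the KD theorem into an equivalence that covers every aggregation rule and asymmetric scores as well. If any rule is consistent, then the averaging identity holds after one increasing change of scale. For a symmetric score, the rescaled score is a KD (Theorem 1).
- We characterize the scores that suffice when the server knows the client distributions. Locally, the same structure is forced by a much weaker requirement: in a network of three clients, no imperfect model should receive the same scores as the perfect one (Theorem 2).
- We show that most standard divergences fail this requirement, so their client scores support no finite approximation factor (Corollary 1).
- We show that three clients and dimension three are the exact thresholds for this requirement (Proposition 1).

## 2 Related Work

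The closest work is that of Wang et al. (2023), described above. Stricker et al. (2026) recover centralized classification metrics by having clients report suitable component statistics. Our question is what can be recovered from the scores themselves.

The averaging identity is known for all Bregman divergences (Banerjee, Merugu, Dhillon and Ghosh, 2005), which are the divergences of proper scoring rules (Gneiting and Raftery, 2007). The converses known to us begin with an average. Banerjee, Guo and Wang (2005) characterize smooth losses whose expectation is minimized at the mean. Heskes (2025) characterizes continuous losses with an additive bias–variance decomposition. It is also known that symmetric Bregman divergences are quadratic (Boissonnat et al., 2010; Waghmare and Ziegel, 2025; Tsuchida and Nielsen, 2026). We use the averaging identity and this last fact, and claim neither. Our contribution is to derive the additive structure from hypotheses that involve no averaging of scores.

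Another line of work starts from flat or convex sets of ties. Busemann (1955) characterized the spaces of constant curvature among his geodesic spaces by their flat bisectors. Gilboa and Schmeidler (2003) obtained linear representations of rankings from a combination axiom and a diversity axiom. Our Lemma 6 uses their linear-algebraic idea. Their diversity axiom requires every ordering of four alternatives to occur, which fails here even for KD. Moreover, our three-client hypothesis does not assume that sets of ties are convex, and proving their flatness is the central step.

Finally, Fejér observed that a point in the convex hull of a Euclidean set cannot be moved closer to all points of that set. Phelps (1958) studied this property in normed spaces. Conditions of this type, including three-point conditions, single out inner products from dimension three on; see Pakhrou (2023). Theorem 2 is a result of this kind without symmetry, homogeneity, translation invariance or a triangle inequality. Its special case for norms belongs to this classical theory.

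## 3 Preliminaries

Let $\mathcal P$ be a convex class of probability distributions. We call $\mathcal D:\mathcal P\times\mathcal P\to[0,\infty)$ a **divergence** if the following conditions hold.

1. There is an affine map $T$ from $\mathcal P$ to a real vector space such that $\mathcal D(P,Q)$ depends only on $(T(P),T(Q))$ and vanishes exactly when $T(P)=T(Q)$.
2. For any $R_1,\dots,R_m\in\mathcal P$, the value $\mathcal D(\sum_j a_jR_j,\sum_j b_jR_j)$ is jointly continuous in the mixture weights $(a,b)$.

The first argument is the reference and the second is the model. Usually $T$ is the identity. For FD, it records the first two moments. We identify distributions with the same value of $T$. The **dimension** of $\mathcal D$ is the affine dimension of $T(\mathcal P)$, which may be infinite. A **mixture family** is the set of all mixtures, with positive weights, of finitely many fixed members of $\mathcal P$.

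A **kernel distance** is a score
$$\mathrm{KD}(P,Q)=\|\mu(P)-\mu(Q)\|^2,$$
where $\mu$ is an affine map into a Hilbert space. Every squared maximum mean discrepancy (MMD) has this form. Conversely, suppose that $\mathcal P$ contains the point masses. On finitely supported distributions, including all empirical ones, the formula is then the squared MMD of the kernel $\langle\mu(\delta_u),\mu(\delta_v)\rangle$.

A divergence $B$ is a **Bregman divergence** if $P\mapsto B(P,Q')-B(P,Q)$ is affine for all $Q,Q'$. Examples include KD, the KL divergence where it is finite, and $F(P)-F(Q)-\langle\nabla F(Q),P-Q\rangle$ for a differentiable strictly convex $F$.

## 4 Aggregation of Scores in Distributed Contexts

A **network** consists of client distributions $P_1,\dots,P_k$ and weights $\lambda_i\ge0$ that sum to one. Its pooled distribution is $\widehat P=\sum_i\lambda_iP_i$. Following Wang et al., we assign to a model $Q$ the scores
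$$\mathcal D_{\rm all}(Q)=\mathcal D(\widehat P,Q),\qquad \mathcal D_{\rm avg}(Q)=\sum_i\lambda_i\mathcal D(P_i,Q).$$

For a Bregman divergence, $B(\cdot,Q)-B(\cdot,\widehat P)$ is affine, so
$$\sum_i\lambda_iB(P_i,Q)=B(\widehat P,Q)+\sum_i\lambda_iB(P_i,\widehat P).\tag{1}$$
Theorem 1 of Wang et al. is (1) with $B=\mathrm{KD}$. The proofs of the results below are in the Appendix.

### 4.1 Ranking from the Scores Alone

An **aggregation rule** receives the weights and the score vectors $(\mathcal D(P_i,Q))_i$ and $(\mathcal D(P_i,Q'))_i$ of two models. It returns one of $<,=,>$. It is **consistent** on a network if, for all $Q,Q'$, it returns the true comparison of $\mathcal D_{\rm all}(Q)$ and $\mathcal D_{\rm all}(Q')$. The rule need not be continuous or monotone, and it need not reduce a score vector to a number.

**Theorem 1.** *For a divergence $\mathcal D$ of dimension at least three, the following are equivalent.*

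1. *Some aggregation rule is consistent on all networks of two clients.*
2. *Some aggregation rule is consistent on all networks.*
3. *There is a continuous strictly increasing function $\psi$ on the range of $\mathcal D$ such that $\psi\circ\mathcal D$ is a Bregman divergence.*

*In that case, every network and model satisfy*
$$\sum_i\lambda_i\,\psi\bigl(\mathcal D(P_i,Q)\bigr)=\psi\bigl(\mathcal D_{\rm all}(Q)\bigr)+\sum_i\lambda_i\,\psi\bigl(\mathcal D(P_i,\widehat P)\bigr).$$
*If $\mathcal D$ is symmetric, the conditions hold if and only if $\mathcal D$ is a continuous strictly increasing function of a kernel distance.*

*Ranking by $\mathcal D_{\rm avg}$ is consistent on all networks if and only if $\mathcal D$ itself is a Bregman divergence. For symmetric $\mathcal D$, this means that $\mathcal D$ is a kernel distance.*

Thus, among symmetric scores, the family of Wang et al. is maximal up to a change of scale, however the server aggregates.

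### 4.2 Ranking with Knowledge of the Clients

Now let the server know all the client distributions, while still seeing the models only through their scores. Exact ranking is then possible precisely when the scores are **sufficient**: in every network, models with the same score vector have the same value of $\mathcal D_{\rm all}$.

A much more modest goal is to recognize the perfect model. A **blind spot** in a convex class is a pair $Q\ne Q'$ for which some network of at most three clients satisfies
$$\widehat P=Q,\qquad \mathcal D(P_i,Q')=\mathcal D(P_i,Q)\quad\text{for every }i,$$
with all distributions in that class.

At a blind spot, $\mathcal D_{\rm all}(Q)=0<\mathcal D_{\rm all}(Q')$, yet the server cannot tell the models apart. For one of the two orders in which they can be presented, even a randomized server selects $Q'$ with probability at least $1/2$. It therefore cannot guarantee any finite multiple of the best centralized score.

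**Theorem 2.** *Let $\mathcal D$ be a divergence and $\Omega$ a mixture family of dimension at least three. For a Bregman divergence $B$ on $\Omega$ and a set $U\subseteq\Omega$, consider the property*
$$\mathcal D(P,Q)\le\mathcal D(P,Q')\iff B(P,Q)\le B(P,Q')\qquad(P\in\Omega;\ Q,Q'\in U).\tag{2}$$

*(a) The following are equivalent.*

- *Every point of $\Omega$ has a neighborhood $U$ such that no blind spot of $\Omega$ lies in $U\times U$.*
- *There is a single Bregman divergence $B$ on $\Omega$ such that every point has a neighborhood $U$ satisfying (2).*

*Such a $B$ is unique up to a positive factor.*

*(b) The scores are sufficient on $\Omega$ if and only if some Bregman divergence satisfies (2) with $U=\Omega$. For the forward implication, it is enough to assume sufficiency for two clients of equal weight.*

Under (2), client $i$ can convert $\mathcal D(P_i,Q)$ into $B(P_i,Q)$ by one increasing function, valid for all $Q\in U$. By (1), the average of the converted scores ranks these models exactly, for any number of clients. Part (a) is therefore a dichotomy: either the perfect model can go unrecognized among three clients, or all sufficiently close models can be compared exactly.

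**Corollary 1.** *Each of the following divergences has a blind spot.*

1. *Total variation and every Wasserstein distance $W_p$, $1\le p<\infty$, on the distributions over any $m\ge4$ points of a metric space.*
2. *Every $f$-divergence $\sum_jq_jf(p_j/q_j)$ with $f\in C^2(0,\infty)$, $f(1)=0$ and $f''>0$, on the positive distributions over $m\ge4$ points, unless it is a multiple of $\mathrm{KL}(P\|Q)$.*
3. *Every finite-valued integral probability metric $\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|$ of dimension at least three, unless its square is a kernel distance.*

Item 2 includes the Jensen–Shannon, squared Hellinger, $\chi^2$ and reverse KL divergences. The failure that Wang et al. identified for FD is thus shared by all these scores.

The next proposition shows that both thresholds in Theorem 2(a) are sharp.

**Proposition 1.** *Let $\mathcal D(P,Q)=\|P-Q\|_3$ on the positive distributions over $m\ge3$ points. No Bregman divergence satisfies (2) on a nonempty open set. Nevertheless, no network of two clients gives the same score vector to the perfect model and an imperfect one. If $m=3$, so that the dimension is two, no network of any size does so.*

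## 5 Numerical Examples

The following values are exact calculations that illustrate the theorems.

**Total variation.** Take seven points $a_1,a_2,a_3,b_1,b_2,b_3,c$ and three clients of equal weight. Client $i$ puts mass $1/2$ on $a_i$ and mass $1/4$ on each $b_j$ with $j\ne i$. Then $\widehat P$ is uniform on the first six points. Let $Q'$ be uniform on $b_1,b_2,b_3,c$.

| Score | Model | Score at each client | Centralized score |
|---|---|---|---|
| Total variation | $\widehat P$ | $1/2$ | $0$ |
| Total variation | $Q'$ | $1/2$ | $1/2$ |
| KD, identity kernel | $\widehat P$ | $5/24$ | $0$ |
| KD, identity kernel | $Q'$ | $9/24$ | $4/24$ |

The model $Q'$ misses half of the pooled data, but its total variation scores equal those of the perfect model. The KD scores preserve the gap.

**Fréchet distance.** Let $e,e'$ be orthonormal, and take clients $\delta_e$ and $\delta_{-e}$ with equal weights. Both give FD score $2$ to $\widehat P$ and to $\delta_{e'}$. The centralized scores are $0$ and $2$. This is the construction of Wang et al. with zero client covariances.

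**Cosine distance.** On probability vectors, let $\mathcal D(P,Q)=1-\langle P,Q\rangle/(\|P\|_2\|Q\|_2)$. Then $\|P\|_2\,\mathcal D(P,Q)$ is the Bregman divergence of the classical spherical score, so the client scores are sufficient.

However, no aggregation rule is consistent. Take a point mass $P_1$ and the uniform distribution $P_2$ on four other points, with equal weights. The models $P_1,P_2$ have score vectors $(0,1),(1,0)$ and centralized scores $1-2/\sqrt5$ and $1-1/\sqrt5$. Exchanging the names of $P_1$ and $P_2$ preserves the table of scores and reverses the answer. Hence Theorem 2(b) describes a strictly larger class than Theorem 1.

## 6 Conclusion

In dimension at least three, whenever client scores alone determine the centralized ranking, they do so through the averaging identity after a change of scale. For symmetric scores, this forces a kernel distance. Knowledge of the client distributions permits a separate rescaling at each client and nothing further. Locally, this structure is already forced by recognizing the perfect model among three clients.

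Our results concern exact values of continuous divergences. They do not address sampling error or scores such as precision and recall. We have not settled Theorem 1 or Theorem 2(b) in dimensions one and two.

## References

- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory* 51, 2005.
- A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.
- M. Bińkowski, D. Sutherland, M. Arbel and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.
- J.-D. Boissonnat, F. Nielsen and R. Nock. Bregman Voronoi diagrams. *Discrete Comput. Geom.* 44, 2010.
- H. Busemann. *The Geometry of Geodesics*. Academic Press, 1955.
- I. Gilboa and D. Schmeidler. Inductive inference: an axiomatic approach. *Econometrica* 71, 2003.
- T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA* 102, 2007.
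- T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581, 2025.
- M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.
- K. Kuratowski. *Topology*, Vol. II. Academic Press, 1968.
- T. Pakhrou. Location problem and inner product spaces. *J. Funct. Anal.*, 2023.
- R. R. Phelps. Convex sets and nearest points II. *Proc. Amer. Math. Soc.* 9, 1958.
- F. Stricker, J. A. Peregrina, D. Bermbach and C. Zirpins. FLAM: Evaluating model performance with aggregatable measures in federated learning. arXiv:2605.07962, 2026.
- R. Tsuchida and F. Nielsen. Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047, 2026.
- K. Waghmare and J. Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.
- Z. Wang, F. Farnia, Z. Lin, Y. Shen and B. Yu. Consistent distributed ranking of generative models via kernel distances. arXiv:2310.11714, 2023.

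## Appendix: Proofs

### A.1 Notation and Two Elementary Lemmas

We denote distributions by $x,y,z$. A mixture family $\Omega$ of dimension $n$ is the interior of a polytope $C\subset\mathbb R^n$. The map from the compact simplex of weights onto $C$ is a quotient map, so $\mathcal D$ is continuous on $C\times C$.

Let $V$ be the space of affine functions on $\mathbb R^n$, with a fixed norm. For $y\ne y'$, put
$$\Delta_{y,y'}(x)=\mathcal D(x,y')-\mathcal D(x,y),\qquad Z(y,y')=\{x\in\Omega:\Delta_{y,y'}(x)=0\}.$$
The function $\Delta_{y,y'}$ is positive at $y$ and negative at $y'$. Thus the **tie set** $Z(y,y')$ separates these points and meets the segment between them. Call an open set $U$ **safe** if no blind spot of $\Omega$ lies in $U\times U$.

We use four standard topological facts.

- *Invariance of domain:* a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is an open map.
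- *Unicoherence* (see Kuratowski, 1968): if $S^{n-1}$, $n\ge3$, is the union of two closed connected sets, their intersection is connected.
- The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric.
- Every covering space of a convex open set is trivial.

We also use the following observation.

**(R)** A continuous function on an interval is strictly increasing if every point other than the right endpoint has points arbitrarily close on its right with larger values. Indeed, the maximum on any $[a,b]$ can then be attained only at $b$.

**Lemma 1.** *Suppose that safe sets cover $\Omega$.*

1. *If $y\ne y'$ lie in a common safe set, then $y$ is not in the convex hull of any three points of $\{x\in\Omega:\Delta_{y,y'}(x)\le0\}$. The three points need not be distinct.*
2. *The function $\mathcal D(x,\cdot)$ is strictly increasing along each ray from $x$.*
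3. *Let $x$ be interior to a closed ball $W'\subset\Omega$, and let $0<\delta<\min_{\partial W'}\mathcal D(x,\cdot)$. Then $S(x,\delta)=\{z\in\Omega:\mathcal D(x,z)=\delta\}$ lies in $W'$, and radial projection from $x$ maps it homeomorphically onto $S^{n-1}$.*

*Proof.* Suppose that $y=\sum_i\lambda_ix_i$ for three such points. By continuity, $\Delta_{y,y'}$ vanishes at $x_i'=y+t_i(x_i-y)$ for some $t_i\in(0,1]$. With weights proportional to $\lambda_i/t_i$, the clients $x_i'$ have pooled distribution $y$. This is a blind spot, which proves item 1.

Let $y\neq x$ lie on a ray from $x$, and let $y'$ lie slightly beyond it. Since $y\in[x,y']$ and $\Delta_{y,y'}(y')<0$, item 1 gives $\Delta_{y,y'}(x)>0$. Now (R) gives item 2.

By item 2, each ray meets $S(x,\delta)$ exactly once, inside $W'$. Radial projection is therefore a continuous bijection from a compact set onto the sphere. ∎

**Lemma 2.** *A symmetric Bregman divergence $B$ on a convex set $K$ is a kernel distance.*

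*Proof.* Translate $K$ so that it contains $0$, and set
$$\kappa(x,y)=\tfrac12\bigl(B(x,0)+B(y,0)-B(x,y)\bigr).$$
This function is symmetric, affine in $x$, and zero at $x=0$. It extends to a symmetric bilinear form on the span of $K$, and $\kappa(x-y,x-y)=B(x,y)$. By convexity, every vector in the span is a multiple of some $x-y$ with $x,y\in K$. Hence $\kappa$ is an inner product. Take $\mu$ to be the inclusion into its completion. ∎

### A.2 Proof of Theorem 1

We use Theorem 2, whose proof in A.3 is independent of this section. Condition 3 implies condition 2 and the displayed identity by (1). Condition 2 implies condition 1. We therefore assume condition 1.

**Step 1: a scale for each client.** Comparing a model with itself shows that the rule returns "$=$" on two equal attainable score vectors. The scores are thus sufficient for two clients.

Fix a mixture family $\Omega$ of dimension at least three, and take $B$ from Theorem 2(b). Then $\Omega$ is safe, so Lemma 1 applies. By (2),
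$$B(x,y)=\psi_x(\mathcal D(x,y)),$$
where $\psi_x$ is strictly increasing on $I_x=\mathcal D(x,\Omega)$ and $\psi_x(0)=0$. By Lemma 1, $I_x$ has the form $[0,M_x)$. The function $\psi_x$ is continuous because its image is an interval.

**Step 2: the scales are proportional.** Suppose that $\mathcal D(x,y)<\mathcal D(x,z)$. Take clients $x,z$ with weights $\lambda,1-\lambda$, and models $y,z$. By (1) and (2), the centralized scores tie exactly when
$$\lambda\bigl(B(x,z)-B(x,y)\bigr)=(1-\lambda)B(z,y).$$
The score vectors are $(\mathcal D(x,y),\mathcal D(z,y))$ and $(\mathcal D(x,z),0)$. The rule determines from them the unique $\lambda$ that gives a tie. Hence
$$\frac{B(x,z)-B(x,y)}{B(z,y)}\quad\text{depends only on }\mathcal D(x,y),\ \mathcal D(x,z),\ \mathcal D(z,y).\tag{3}$$

Let $\mathcal D(x_1,z_1)=\mathcal D(x_2,z_2)=t_0>0$. For $t$ near $t_0$, let $z_i(t)$ be the point on the ray from $x_i$ through $z_i$ with $\mathcal D(x_i,z_i(t))=t$.

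Fix a sufficiently small $\delta>0$. By Lemma 1, for $t$ near $t_0$ the set $S(z_i(t),\delta)$ is connected and meets this ray once on each side of $z_i(t)$. By strict monotonicity along rays, the two intersection points vary continuously with $t$. There is therefore an open interval $J\ni t_0$ such that, for $t\in J$, the function $\mathcal D(x_i,\cdot)$ takes every value in $J$ on $S(z_i(t),\delta)$.

For $s<t$ in $J$, choose $y_i\in S(z_i(t),\delta)$ with $\mathcal D(x_i,y_i)=s$. Applying (3) to the two triples $(x_i,y_i,z_i(t))$ gives
$$\frac{\psi_{x_1}(t)-\psi_{x_1}(s)}{\psi_{x_2}(t)-\psi_{x_2}(s)}=\frac{\psi_{z_1(t)}(\delta)}{\psi_{z_2(t)}(\delta)}.\tag{4}$$

The right side does not depend on $s$. Fixing $t>t_0$, we see that $\psi_{x_1}$ is an affine function of $\psi_{x_2}$ near $t_0$. This holds at every positive $t_0\in I_{x_1}\cap I_{x_2}$. Both functions are continuous and vanish at zero, so they are proportional on their common domain.

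**Step 3: the scales coincide.** Given $z_1\ne z_2$, take $x_1=x_2\in Z(z_1,z_2)$ and $t=t_0$ in (4). The left side is $1$, so $\psi_{z_1}(\delta)=\psi_{z_2}(\delta)$. The constant of proportionality between $\psi_{z_1}$ and $\psi_{z_2}$ is therefore $1$. Consequently $B=\psi\circ\mathcal D$ on $\Omega\times\Omega$, for one continuous strictly increasing $\psi$ on $[0,M)$, where $M=\max_{C\times C}\mathcal D$.

**Step 4: the boundary.** By uniform continuity, we can cover $\Omega$ by finitely many nonempty open subsets $U_j$ with $\mathcal D\le M/2$ on $U_j\times U_j$. Fix $o\in\Omega$ and $y_j\in U_j$, and put $\ell_y=B(\cdot,y)-B(\cdot,o)\in V$.

For $y\in U_j$, the affine function $\ell_y-\ell_{y_j}$ is bounded in absolute value by $\psi(M/2)$ on the open set $U_j$. Hence $\{\ell_y:y\in\Omega\}$ is bounded in $V$, and $B(x,y)=\ell_y(x)-\ell_x(x)$ is bounded. Thus $\psi$ extends to a continuous strictly increasing function $\psi_C$ on $[0,M]$. By continuity, $\psi_C\circ\mathcal D$ is a Bregman divergence on $C$.

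**Step 5: the whole class.** Fix a three-dimensional polytope $C_0\subseteq T(\mathcal P)$ and a positive value $t_*$ of $\mathcal D$ on it. For every polytope $C$ with $C_0\subseteq C\subseteq T(\mathcal P)$, normalize $\psi_C(t_*)=1$.

If $C\subseteq C'$, then $\psi_{C'}\circ\mathcal D$ and $\psi_C\circ\mathcal D$ both satisfy (2) on the relative interior of $C$. By the uniqueness in Theorem 2 and the normalization, $\psi_{C'}$ extends $\psi_C$. Any two of these polytopes lie in a third, and every finite set lies in one of them. The functions $\psi_C$ therefore define a single $\psi$ satisfying condition 3.

**The remaining assertions.** For symmetric $\mathcal D$, apply Lemma 2 to $\psi\circ\mathcal D$. Conversely, every KD is a Bregman divergence.

Suppose that averaging is consistent, and let $B=\psi\circ\mathcal D$. For $y\ne y'$, the function $\Delta=\Delta_{y,y'}$ has the same sign as the affine function $h=B(\cdot,y')-B(\cdot,y)$ on the whole class. If $h(x_1)>0>h(x_2)$, choose $\lambda$ with $\lambda h(x_1)+(1-\lambda)h(x_2)=0$. The centralized scores tie, so $\lambda\Delta(x_1)+(1-\lambda)\Delta(x_2)=0$.

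It follows that $\Delta(x_1)/h(x_1)=\Delta(x_2)/h(x_2)$ for all such pairs. Thus $\Delta$ is a constant multiple of $h$, and $\mathcal D$ is a Bregman divergence. The converse is (1). ∎

### A.3 Proof of Theorem 2

Suppose that (2) holds. If $y,y'\in U$ receive the same client scores, the affine function $B(\cdot,y')-B(\cdot,y)$ vanishes at every client, and hence at the pooled distribution. The centralized scores then agree. This proves the reverse implications in both parts.

For the forward implication in (a), assume that safe sets cover $\Omega$. Lemmas 3–5 show that nearby models have a hyperplane as their tie set. Lemmas 6 and 7 build $B$ from these hyperplanes.

**Lemma 3.** *Let $y_j\ne y_j'$ both converge to $y\in\Omega$. After passing to a subsequence, there is a nonzero $h\in V$ with $h(y)=0$ and the following property. For each $x\in\Omega$ with $h(x)\ne0$, the value $\Delta_{y_j,y_j'}(x)$ has the sign of $h(x)$ for all large $j$.*

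*Proof.* Let $A_j=\{\Delta_{y_j,y_j'}\le0\}$ and $A_j'=\{\Delta_{y_j,y_j'}\ge0\}$, as subsets of $\Omega$. Pass to a subsequence along which their closures converge in the Hausdorff metric to $A$ and $A'$. Then $\Omega\subseteq A\cup A'$.

We claim that $y$ is not interior to $\operatorname{conv}A$. Otherwise it is interior to the convex hull of finitely many points of $A$, say $m$ of them. For large $j$, approximate these by $b_1,\dots,b_m\in A_j$, and write $u=y_j$ and $v=y_j'-y_j$. The convex hull of the vectors $b_i-u$ contains a ball about zero whose radius is independent of $j$. We can therefore write
$$-(2m+1)v=\sum_{i=1}^mt_i(b_i-u),\qquad t_i\ge0,\quad t_i=O(|v|).$$

Starting from $w_0=u+v\in A_j$, define
$$p_i=u-(w_{i-1}-u)-t_i(b_i-u),$$
$$w_i=2(u+v)-p_i=w_{i-1}+2v+t_i(b_i-u).$$
All these points are within $O(|v|)$ of $u$. For large $j$ they lie in $\Omega$, and $u,u+v$ lie in a common safe set.

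Suppose that $w_{i-1}\in A_j$. Since $u\in\operatorname{conv}\{p_i,w_{i-1},b_i\}$, Lemma 1 gives $p_i\notin A_j$, so $p_i\in A_j'$. Next, $u+v$ is the midpoint of $p_i$ and $w_i$. Lemma 1 with the models exchanged gives $w_i\notin A_j'$, so $w_i\in A_j$. By induction, $w_m\in A_j$. But $w_m=u\notin A_j$, which proves the claim.

There is thus a nonzero $h\in V$ with $h(y)=0$ and $h\le0$ on $A$. Exchanging the models gives a nonzero $h'$ with $h'(y)=0$ and $h'\ge0$ on $A'$. The two half-spaces cover a neighborhood of $y$, so $h'$ is a positive multiple of $h$. If $h(x)>0$, then $x\notin A$, so $x\notin A_j$ for large $j$. The case $h(x)<0$ follows in the same way from $A'$. ∎

**Lemma 4.** *Let $y,x_1,\dots,x_n\in\Omega$ be affinely independent. The map*
$$\Phi(z)=\bigl(\mathcal D(x_1,z),\dots,\mathcal D(x_n,z)\bigr)$$
*is a homeomorphism from a neighborhood $O$ of $y$ onto an open box. If $x\in\Omega$ lies on the line through $x_1,x_2$, then $\mathcal D(x,\cdot)$ depends on $O$ only on the first two coordinates of $\Phi$.*

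*Proof.* If $\Phi$ were injective on no neighborhood of $y$, Lemma 3 would give a nonzero affine function vanishing at $y,x_1,\dots,x_n$. This is impossible, so invariance of domain gives $O$. Choose it disjoint from the affine hull of the $x_i$.

Fix $i\ge3$. Let $\gamma(s)$ be a curve in $O$ on which the $i$-th coordinate equals $s$ and all the others are constant. Apply Lemma 3 to the pairs $\gamma(s),\gamma(s_j)$ with $s_j\downarrow s$. The resulting $h$ vanishes at $\gamma(s)$ and at each $x_l$ with $l\ne i$. Therefore $h(x_i)\ne0$, and it is positive because the $i$-th coordinate increases. Also $h(x)=0$.

For small $\varepsilon\ne0$, put $x^\varepsilon=x+\varepsilon(x_i-x)\in\Omega$. Then $h(x^\varepsilon)$ has the sign of $\varepsilon$. Since $s$ was arbitrary, (R) shows that $\mathcal D(x^\varepsilon,\gamma(\cdot))$ is increasing for $\varepsilon>0$ and decreasing for $\varepsilon<0$. Letting $\varepsilon\to0$ from both sides shows that $\mathcal D(x,\gamma(\cdot))$ is constant. As $\Phi(O)$ is a box, the assertion follows. ∎

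Call a set **flat** if, for any two distinct points $y,y'$ in it, some unit vector $h_{y,y'}\in V$ has the same sign as $\Delta_{y,y'}$ everywhere on $\Omega$.

This vector is unique, and it depends continuously on the pair. To see continuity, let $(y_j,y_j')\to(y,y')$ and let $h$ be a limit point of $h_{y_j,y_j'}$. Then $h\,h_{y,y'}\ge0$ on $\Omega$. Since $h_{y,y'}$ changes sign in $\Omega$, this forces $h=h_{y,y'}$.

**Lemma 5.** *Every point of $\Omega$ is the center of a flat open ball.*

*Proof.* Choose a closed ball $W'\subset\Omega$ about the point, and a smaller concentric open ball $W$ with
$$\sup_{W\times W}\mathcal D<\inf_{W\times\partial W'}\mathcal D.$$
Fix distinct $y,y'\in W$ and write $Z=Z(y,y')$. We first prove:

$(*)$ If $x_1\in Z\cap W$ and $x_2\in Z\setminus\{x_1\}$, then the line $L$ through them satisfies $L\cap\Omega\subseteq Z$.

By Lemma 1, $\Sigma=S(x_1,\mathcal D(x_1,y))$ is a topological $(n-1)$-sphere. It contains $y$ and $y'$, and it meets $L$ in two points, which we call poles. Let $f$ be the restriction of $\mathcal D(x_2,\cdot)$ to $\Sigma$.

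Near any other point of $\Sigma$, Lemma 4 provides coordinates that begin with $\mathcal D(x_1,\cdot)$ and $\mathcal D(x_2,\cdot)$. Hence $f$ has no local extremum away from the poles. One pole is therefore its unique maximizer, and the other its unique minimizer. The value $c=f(y)=f(y')$ is attained twice, so it lies strictly between the extremes.

Each component of $\{f>c\}$ is open and contains a local maximum, obtained by maximizing $f$ over its closure. So each component contains the maximizing pole, and $\{f>c\}$ is connected. Its closure is $\{f\ge c\}$, because no point at level $c$ is a local maximum. Thus $\{f\ge c\}$ is connected, and likewise so is $\{f\le c\}$. By unicoherence, $\{f=c\}$ is connected.

For $x\in L\cap\Omega$, Lemma 4 shows that $\mathcal D(x,\cdot)$ is locally constant on $\{f=c\}$. Hence $\mathcal D(x,y)=\mathcal D(x,y')$, which proves $(*)$.

By $(*)$, the nonempty set $Z\cap W$ is convex. Let $H$ be its affine hull. Applying $(*)$ to the lines through a relative interior point of $Z\cap W$ gives both $H\cap\Omega\subseteq Z$ and $Z\subseteq H$. Since $Z=H\cap\Omega$ separates $y$ from $y'$, the subspace $H$ is a hyperplane. The function $\Delta_{y,y'}$ has opposite constant signs on its two sides. ∎

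Call a triple in $V$ **transversal** if it is linearly independent and has a common zero in $\Omega$. The linear parts of its members are then independent, so transversality is an open condition.

**Lemma 6.** *Let $p,u_1,u_2,u_3$ be distinct points of a flat set, and suppose that the triple $h_i=h_{p,u_i}$ is transversal. Then there is a **realization** of the four points: a map $\Lambda$ onto four affinely independent points of $V$ such that $\Lambda(u')-\Lambda(u)$ is parallel to $h_{u,u'}$ for every pair.*

*Proof.* Ties are transitive. So, among the three functions attached to three models, each vanishes wherever the other two vanish in $\Omega$. This has two consequences. If two of them are parallel, so is the third. If two are independent and have a common zero in $\Omega$, the third lies in their span.

Hence $h_{u_i,u_j}$ is a combination of $h_i$ and $h_j$ with both coefficients nonzero. Choose nonzero multiples $v_i$ of $h_i$ successively, so that $v_1-v_2$ is parallel to $h_{u_1,u_2}$ and $v_2-v_3$ is parallel to $h_{u_2,u_3}$. These two differences are independent and have a common zero in $\Omega$. Therefore
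$$h_{u_1,u_3}\in\operatorname{span}(v_1-v_2,\,v_2-v_3)\cap\operatorname{span}(v_1,v_3)=\mathbb R(v_1-v_3).$$
Take $\Lambda(p)=0$ and $\Lambda(u_i)=v_i$. ∎

By translation and nonzero scaling, we may place two vertices of a realization at any two distinct points whose difference has the required direction. Each other vertex is then determined, as the intersection of two nonparallel lines with prescribed directions.

We will apply Lemma 6 using auxiliary models, which we call **anchors**. In the coordinates of Lemma 4, let $a_i$ be obtained from $y$ by slightly increasing only the $i$-th coordinate. Then $h_{y,a_i}$ is positive at $x_i$, vanishes at the other $x_l$, and vanishes somewhere on $[y,a_i]$. Consequently
$$h_{y,a_i}\longrightarrow e_i\quad\text{as }a_i\to y,\tag{5}$$
where $e_i$ is the unit affine function that is positive at $x_i$ and vanishes at $y$ and the other $x_l$. The $e_i$ are linearly independent.

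A **potential** on an open ball $U$ is a continuous map $y\mapsto\ell_y\in V$ such that $\ell_{y'}-\ell_y$ has the same sign as $\Delta_{y,y'}$ on $\Omega$, for all distinct $y,y'\in U$.

**Lemma 7.** *Every point of $\Omega$ is the center of a ball carrying a potential. The image of a potential is not contained in a line. Any two potentials on the same ball satisfy $\ell'=c\ell+g$ for unique $c>0$ and $g\in V$.*

*Proof.* Fix $y_0$, a flat ball $W$ about it, and $e_1,e_2,e_3$ as in (5) at $y_0$. Let $E$ be the compact set of unit affine functions vanishing at $y_0$.

The three planes $\operatorname{span}(e_i,e_j)$ have only zero in common. Hence each $h\in E$ forms a transversal triple with some pair $e_i,e_j$. By openness and compactness, there is an $\varepsilon>0$ with the following property. If $\|h_i-e_i\|<\varepsilon$ for $i=1,2,3$ and $\operatorname{dist}(h,E)<\varepsilon$, then $(h_1,h_2,h_3)$ is transversal, and so is some $(h_i,h_j,h)$.

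Choose anchors $a_1,a_2,a_3\in W$ with $\|h_{y_0,a_i}-e_i\|<\varepsilon$. Then choose a ball $U\subset W$ about $y_0$, avoiding the anchors, such that
$$\|h_{y,a_i}-e_i\|<\varepsilon,\qquad\operatorname{dist}(h_{y,y'},E)<\varepsilon\qquad(y\ne y'\text{ in }U).$$
The second condition holds for small $U$ because $h_{y,y'}$ has a zero in $U$.

Fix a realization of $(y_0,a_1,a_2,a_3)$, and let $\Lambda_i$ be the image of $a_i$. For $y\in U$, realize $(y,a_1,a_2,a_3)$ with $a_1,a_2$ sent to $\Lambda_1,\Lambda_2$. Then $a_3$ is sent to $\Lambda_3$. Define $\ell_y$ to be the image of $y$. It is the intersection of any two of the lines $\Lambda_i+\mathbb Rh_{y,a_i}$, so it is continuous in $y$.

For distinct $y,y'\in U$, choose $i,j$ such that $(h_{y,a_i},h_{y,a_j},h_{y,y'})$ is transversal. Realize $(y,a_i,a_j,y')$ with $a_i,a_j$ sent to $\Lambda_i,\Lambda_j$. The other two vertices must be $\ell_y$ and $\ell_{y'}$. Thus $\ell_{y'}-\ell_y$ is a nonzero multiple of $h_{y,y'}$. The multiplier is continuous on the connected set of distinct pairs in $U$, so its sign is constant. Either $\ell$ or $-\ell$ is a potential.

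If the image of a potential lay in a line, all pairs in its ball would have the same tie hyperplane. This is impossible, because one hyperplane cannot separate every pair.

Finally, two potentials satisfy $\ell'_{y'}-\ell'_y=c(y,y')(\ell_{y'}-\ell_y)$ with $c(y,y')>0$. If $\ell_y,\ell_{y'},\ell_{y''}$ are not collinear, summing around the triangle shows that its three multipliers agree. If they are collinear, comparison with a fourth point off their line again gives $c(y,y')=c(y,y'')$. Hence $c$ is constant, and so is $\ell'-c\ell$. ∎

**Completion of part (a).** By Lemma 7, on a ball carrying a potential $\ell$, every germ of a potential is the germ of exactly one $c\ell+g$. The germs of potentials therefore form a covering space of $\Omega$. Since $\Omega$ is convex, there is a continuous map $\ell:\Omega\to V$ that is a potential near every point. Set
$$B(x,y)=\ell_y(x)-\ell_x(x).$$
This function is continuous, its differences $B(\cdot,y')-B(\cdot,y)$ are affine, and it satisfies (2) locally. By Lemma 1 and (R), it increases strictly along rays from $x$. It is therefore positive off the diagonal, and is a Bregman divergence.

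If $B'$ is another such divergence, then $\ell'_y=B'(\cdot,y)-B'(\cdot,o)$, for a fixed $o$, is locally a potential. Lemma 7 and connectedness give $\ell'=c\ell+g$ on $\Omega$. Hence $B'=cB$.

**Proof of part (b).** Assume sufficiency for two clients of equal weight. Each tie set is then closed under midpoints and relatively closed, so it is convex. Since $y\notin Z(y,y')$, there are no blind spots. Take $\ell$ and $B$ from part (a).

We first show that $\Omega$ is flat. A tie set contained in a hyperplane $H$ must equal $H\cap\Omega$, since otherwise its complement in $\Omega$ is connected. It therefore suffices to rule out an interior point $x$ of $Z(y,y')$.

Given such an $x$, Lemma 4 provides points $z\ne y'$ arbitrarily close to $y'$ with $\mathcal D(x,z)=\mathcal D(x,y')$. Choose one in a flat ball about $y'$, so close that $\Delta_{y,y'}<0$ on $[y',z]$. Then $Z(y',z)=H\cap\Omega$ for a hyperplane $H$ through $x$.

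Near $x$, the convex set $Z(y,z)$ coincides with $H$. It is therefore contained in $H$, and so equals $H\cap\Omega$. Transitivity gives $H\cap\Omega\subseteq Z(y,y')$. But $H$ meets $[y',z]$, where $\Delta_{y,y'}<0$. This contradiction proves that $\Omega$ is flat.

Now fix $y'$, and let $y\ne y'$. Choose coordinates at $y$ as in Lemma 4, with $x_n\in Z(y,y')$. Take anchors $a_1,a_2$ in a ball about $y$ that excludes $y'$ and on which $\ell$ is a potential. Since $n\ge3$, the functions $h_{y,a_1},h_{y,a_2},h_{y,y'}$ all vanish at $x_n$. For anchors close to $y$, they are independent by (5), because $e_1,e_2$ vanish at $y$ and $h_{y,y'}$ does not. They remain transversal when $y$ is replaced by a nearby $z$.

Realize $(z,a_1,a_2,y')$ with $a_i$ sent to $\ell_{a_i}$. Then $z$ is sent to $\ell_z$, while $y'$ is sent to a point $\Lambda\ne\ell_z$ that does not depend on $z$. Thus all the lines
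$$\ell_z+\mathbb Rh_{z,y'},\qquad z\text{ near }y,$$
pass through $\Lambda$. They have no second common point, since $\ell$ maps no ball into a line.

It follows that $\Lambda$ is locally constant as a function of $y\in\Omega\setminus\{y'\}$. This set is connected, and $\Lambda=\ell_{y'}$ when $y$ is near $y'$. Hence $\ell_{y'}-\ell_y$ is a nonzero multiple of $h_{y,y'}$ for every pair. Both functions are positive at $y$, so the multiple is positive. This is (2) with $U=\Omega$. ∎

### A.4 Proof of Corollary 1

In each case, suppose that there is no blind spot.

**Item 1.** By linear programming duality, total variation and $W_p^p$ are maxima of finitely many affine functions of the pair of probability vectors. Each is therefore affine on some nonempty open product set $O_1\times O_2$ of pairs of positive distributions.

Fix $y\in O_2$. Moving in a direction that annihilates the linear part in the second argument gives models $y'\ne y$, arbitrarily close to $y$, with $O_1\subseteq Z(y,y')$. By Theorem 2(a), the affine function $B(\cdot,y')-B(\cdot,y)$ then vanishes on $O_1$, and hence everywhere. This contradicts its positivity at $y$.

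**Item 2.** Put $g(t)=f(t)-tf'(t)$. Let $y$ be a positive distribution whose first three coordinates equal $a$, and let $v=(1,1,-2,0,\dots,0)$. The derivative of $\mathcal D(x,\cdot)$ at $y$ in direction $v$ is
$$G(x)=g(t_1)+g(t_2)-2g(t_3),$$
where $at_1,at_2,at_3$ are the first three coordinates of $x$.

Apply Lemma 3 to the pairs $y,\ y+v/j$ in a full-dimensional mixture family $\Omega\ni y$. It gives $hG\ge0$ on $\Omega$, so by continuity $G$ vanishes on $\{h=0\}\cap\Omega$. Since $g'(1)=-f''(1)\ne0$, differentiating $G$ at $x=y$ shows that this hyperplane is $t_1+t_2=2t_3$. Therefore
$$g(t_1)+g(t_2)=2g\!\left(\frac{t_1+t_2}{2}\right).$$
Because $m\ge4$, any $t_1,t_2>0$ can be reached by choosing $a$ small and $\Omega$ large enough. The continuous function $g$ is thus affine. Hence $tf''(t)$ is constant, so $f(t)=ct\log t+b(t-1)$ and $\mathcal D=c\,\mathrm{KL}(P\|Q)$.

**Item 3.** With $T(P)=(\mathbb E_Pf)_{f\in\mathcal F}$, the metric has the form $\mathcal D(x,y)=\|x-y\|$ for a norm. We show that, in any finite dimension, (2) on a ball $U$ forces such a norm to be Euclidean.

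For $y,y'\in U$, the midpoint is equidistant from them. So $B(\cdot,y')-B(\cdot,y)$ vanishes at the midpoint and takes opposite values at $y$ and $y'$. This says that $B(y,y')=B(y',y)$. By Lemma 2, $B$ is a squared Euclidean distance on $U$. By (2) and homogeneity, the norm is proportional to this Euclidean norm.

By Theorem 2(a), this argument applies to every mixture family of dimension at least three. The norm therefore satisfies the parallelogram law on the whole space of differences, and comes from an inner product. Hence $\mathcal D^2$ is a kernel distance. ∎

### A.5 Proof of Proposition 1

The parallelogram law for $(1,0,-1,0,\dots)$ and $(0,1,-1,0,\dots)$ in $\ell_3$ would require $10^{2/3}=3\cdot2^{2/3}$, which is false. By the argument for item 3 above, no Bregman divergence satisfies (2) on a ball.

Suppose that $y\in[x_1,x_2]$ and that $y'$ has the same distances from $x_1,x_2$ as $y$. Then
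$$\|x_1-y'\|_3+\|y'-x_2\|_3=\|x_1-x_2\|_3.$$
Strict convexity of the norm puts $y'$ on the segment, and the distance from $x_1$ gives $y'=y$.

Finally, let $m=3$, let a network have pooled distribution $y$, and let $v=y'-y\ne0$. In the plane of vectors with coordinate sum zero, take a line parallel to $v$ that misses the origin, and let $u$ be its point of least norm. For every $\alpha$, the convex function $t\mapsto\|\alpha u+tv\|_3$ has its unique minimum at zero.

Write $y-x_i=\alpha_iu+\beta_iv$. Since $\sum_i\lambda_i\beta_i=0$, some client has $\beta_i\ge0$. For this client,
$$\|y'-x_i\|_3=\|\alpha_iu+(\beta_i+1)v\|_3>\|\alpha_iu+\beta_iv\|_3=\|y-x_i\|_3.$$
The two score vectors therefore differ. ∎
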